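# Singularity of the Noise in Design-adapted Wavelet Transforms of Contractive Autoregressions with a Given Starting Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the noise in the complete design-adapted Haar transform of a nonlinear autoregression with the noise that the same transform has in regression. The autoregression function is a contraction, and the innovations have all moments and a bounded, continuous, positive density. First, we show that the two noise laws are asymptotically singular for every fixed starting value, and more generally whenever the initial law is carried by a set of logarithmic capacity zero. For the stationary chain, singularity holds when the first observation is recorded along with the noise. Second, for a constant autoregression function, we show that the capacity condition is also necessary, we characterize contiguity, and we find that the total variation distance from a fixed start is $1-(1+o(1))/\log n$.

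**Keywords:** autoregressive design, unbalanced Haar transform, contiguity, random covering, logarithmic capacity.

## 1 Introduction

Nonparametric methods for time series are commonly justified by comparison with regression. We study the limits of this comparison for the model

$$X_t=m(X_{t-1})+\epsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$

where the innovations are i.i.d. and independent of $X_0$. Neumann and Kreiss [13] constructed a strong approximation of smoothers in (1.1) by their regression counterparts. Hoffmann [11] obtained regression-type rates for wavelet estimators. Grama and Neumann [9] proved local asymptotic equivalence of the two experiments for smooth $m$.

The design-adapted Haar transform [3] invites a more direct comparison. It is a fixed orthogonal transform of the responses, listed in increasing order of the regressor. In regression with i.i.d. errors independent of the design, this ordering leaves the errors i.i.d., so the classical noise bounds [5] apply unchanged.

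In (1.1) the ordering depends on the errors. Delouille and von Sachs [4] handle this dependence by discarding the finest scales and raising the threshold to the order $\log n/\sqrt n$. The natural endpoint of their approach would be a transfer principle: every event that is negligible for the regression noise is negligible for the autoregression noise. The approximations in [9, 13] do not decide this question, since they concern smoothed sums and likelihoods rather than the full vector of coefficients.

Our purpose is to show where such a principle fails. We assume throughout that $m$ is a contraction and that the innovations have all moments and a bounded, continuous, positive density. An elementary argument then transfers probabilities at the cost of a factor $n$ (Lemma 2.1). We prove two results in the opposite direction.

1. For every fixed starting value, the noise of the complete transform is asymptotically singular to the regression noise. With probability tending to one, a regression noise vector cannot be produced by any trajectory from that value. Singularity persists for every initial law carried by a set of logarithmic capacity zero.

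2. For constant $m$, this condition on the initial law is exact, and the transfer principle holds if and only if the initial law charges no such set. From a fixed start, the two noise laws overlap in mass $(1+o(1))/\log n$. No initial law makes their total variation distance tend to zero.

The closest earlier work is combinatorial. Giuliani, Lipták, Masillo and Rizzi [8] ask where an end marker can be inserted into a word to make it a Burrows–Wheeler transform, and they characterize the obstructions as "pseudo-cycles". Our cycles are an analogue for (1.1). We also use a continuous version of the Gessel–Reutenauer bijection [7]. These tools lead to a random covering problem at the critical intensity, of the kind studied by Shepp [15]. We treat it with the tree-capacity method of Lyons [12] and Benjamini and Peres [1].

Section 2 recalls the transform, and Section 3 gives the assumptions and the main construction. The results are stated in Section 4, illustrated in Section 5 and proved in Section 6.

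## 2 The noise in the design-adapted transform

Let $\epsilon^*=(\epsilon^*_1,\dots,\epsilon^*_n)$, where $\epsilon_i^*=\epsilon_t$ if $X_{t-1}$ is the $i$th smallest of $X_0,\dots,X_{n-1}$. When $n$ is a power of two, the Haar functions $\psi_{jk}$ on the empirical quantile partition give the noise terms

$$\rho_{jk}=\frac1n\sum_{t=1}^n\epsilon_t\psi_{jk}(X_{t-1}).$$

Taken over all scales, together with the scaling coefficient, they form the vector $\rho=n^{-1/2}\mathcal W\epsilon^*$, where $\mathcal W$ is the usual orthogonal Haar matrix. We may therefore work with $\epsilon^*$, and allow any $n$.

Write $P_n^\nu$ for the law of $\epsilon^*$ when $X_0\sim\nu$, and $P_n^u$ when $X_0=u$. Write $Q_n$ for the law of $(\epsilon_1,\dots,\epsilon_n)$, which is the law of the sorted errors in regression. We put $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

Vectors in $\mathbb R^n$ will be called *words*. A *path* is a sequence $x_0,\dots,x_n$ of distinct reals. Its word lists the numbers $x_t-m(x_{t-1})$ in increasing order of $x_{t-1}$. Let $N_u(w)$ be the number of paths from $u$ with word $w$.

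**Lemma 2.1.** *If the innovations have a density, then $dP_n^u/dQ_n=N_u$, and hence*

$$\|P_n^u-Q_n\|=Q_n(N_u=0). \tag{2.1}$$

*If $m$ is a contraction, then $N_u\le n$.*

*Proof.* For a permutation $\pi$, run the recursion from $u$ with innovations $w_{\pi(1)},\dots,w_{\pi(n)}$. Let $D_\pi$ be the set of $w$ for which the result is a path in which each $x_{t-1}$ has rank $\pi(t)$ among $x_0,\dots,x_{n-1}$. By exchangeability, $P_n^u(A)=\sum_\pi Q_n(A\cap D_\pi)$. Moreover $\sum_\pi1_{D_\pi}=N_u$. Formula (2.1) follows because $N_u$ is integer-valued.

Given $r=\pi(n)$, the sorted design is the unique fixed point of the contraction $x\mapsto\operatorname{sort}(u,(m(x_i)+w_i)_{i\ne r})$. Together with $w$, it determines the path. There are $n$ choices of $r$. ∎

## 3 Assumptions and methodology

### 3.1 Conditions on the model

**(A1)** There is $a<1$ such that $|m(x)-m(y)|\le a|x-y|$ for all $x,y$.

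**(A2)** The innovations are centered and have finite moments of all orders. Their density $p$ is continuous and satisfies $0<p\le p_*<\infty$.

These conditions give a geometrically ergodic chain, so its stationary version satisfies the mixing and moment assumptions of [4].

**Definition 3.1.** For a nonempty compact set $U\subset\mathbb R$ of diameter at most one, let

$$\operatorname{cap}(U)=\left(\inf_\mu\iint\log\frac{e}{|x-y|}\,\mu(dx)\mu(dy)\right)^{-1},$$

where $\mu$ ranges over the probability measures on $U$. A Borel set is *polar* if all such compact subsets of it have capacity zero.

Countable sets are polar. An interval of length $\delta\le1$ has capacity at most $1/\log(e/\delta)$.

### 3.2 Main tool: recovering the design from a word

For a finite list $z$, put $G_z(t)=\#\{i:z_i\le t\}$. For an integer-valued step function $G$ that equals $0$ near $-\infty$ and $n$ near $+\infty$, define

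$$\Psi(G)_i=\int\big(1\{G(t)<i\}-1\{t<0\}\big)\,dt,\qquad i=1,\dots,n.$$

The vector $\Psi(G)$ is nondecreasing, and $\Psi(G_z)=\operatorname{sort}(z)$. The map $\Psi$ reverses order and satisfies

$$\|\Psi(G)-\Psi(G')\|_1\le\int|G-G'|. \tag{3.1}$$

Direct evaluation gives the following rule.

**(M)** If $z'\le b\le z''$, where $z',z''$ are consecutive entries of $\operatorname{sort}(z)$, then $\Psi(G_z-G_b)$ is obtained from $\operatorname{sort}(z)$ by merging these two entries into $z'+z''-b$.

For a word $w$, consider

$$\Phi_{u,b}(x)=\Psi\big(G_{m(x)+w}+G_u-G_b\big),$$

where $m$ acts coordinatewise. By (3.1), this is an $a$-contraction in $\ell_1$. If $w$ is the word of a path from $u$ to $b$, the fixed point is the sorted design of that path. When $u=b$, the fixed point does not depend on $u$. We denote it by $x^\circ(w)$, so that

$$x^\circ=\operatorname{sort}(m(x^\circ)+w).$$

We need to treat many endpoints at once. Let $B=[u^-,u^+]\times[b^-,b^+]$ be a square of side $h$. For a vector $J$ of $n$ compact intervals, set

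$$T_B(J)_i=\Big\{\Phi_{u,b}(x)_i:\ x\in\textstyle\prod_jJ_j,\ (u,b)\in B\Big\}.$$

Write $m(J_j)+w_j=[z_j^-,z_j^+]$. By monotonicity, the lower and upper endpoints of $T_B(J)$ are

$$\Psi(G_{z^-}+G_{u^-}-G_{b^+})\quad\text{and}\quad\Psi(G_{z^+}+G_{u^+}-G_{b^-}). \tag{3.2}$$

Let $\operatorname{dist}(J,J')$ be the $\ell_1$ distance between the two lists of $2n$ endpoints. Taking the image under $m$ contracts the distance between two intervals by the factor $a$. This is clear for nested intervals, and the general case follows by passing through the convex hull of the two.

Thus $T_B$ is an $a$-contraction. Call its fixed point $J^B(w)$. For $(u,b)\in B$, the map $\Phi_{u,b}$ sends $\prod_iJ_i^B(w)$ into itself, so this product contains its fixed point. Also, (3.1) and (3.2) give

$$\sum_i|J_i^B(w)|\le\frac{2h}{1-a}. \tag{3.3}$$

The *orbit* of $(\xi_1,\dots,\xi_k)$ is the unique solution $y$ of $y_{j+1}=m(y_j)+\xi_j$, with indices taken modulo $k$.

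**Definition 3.2.** A cyclic sequence $(i_1,\dots,i_k)$ of distinct indices is a *$B$-cycle* of $w$ if $J^B_{i_j}(w)=\{y_j\}$ for all $j$, where $y$ is the orbit of $(w_{i_1},\dots,w_{i_k})$.

**Lemma 3.3.** *The word of a path with $(x_0,x_n)\in B$ has no $B$-cycle.*

*Proof.* Otherwise $y_j$ is the design point of rank $i_j$, and the path moves from it to $m(y_j)+w_{i_j}=y_{j+1}$. Once the path enters the orbit, it never leaves. Then $x_n$ equals an earlier point, a contradiction. ∎

We shall show that, under $Q_n$, a square of side $h$ has no cycle with limiting probability $O(h)$. A fixed starting value and a unit range of terminal values require $1/h$ such squares. A union bound therefore gives only a constant. The decay comes from positive correlation between neighboring squares.

## 4 Main theoretical results

### 4.1 Singularity for contractive autoregressions

Let $\mathcal A_n(U,I)$ be the set of words of paths with $x_0\in U$ and $x_n\in I$.

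**Theorem 4.1.** *Assume (A1)–(A2). There is a constant $C$, depending only on $a$ and $p_*$, such that*

$$\limsup_{n\to\infty}Q_n\big(\mathcal A_n(U,I)\big)\le C\operatorname{cap}(U)$$

*for every nonempty compact set $U$ of diameter at most one and every closed interval $I$ of length one.*

**Corollary 4.2.** *Assume (A1)–(A2).*

*(i) For every initial law $\nu$ and every polar set $Z$, there are events $A_n$ with $Q_n(A_n)\to0$ and $\liminf P_n^\nu(A_n)\ge\nu(Z)$. In particular, $\|P_n^\nu-Q_n\|\to1$ if $\nu$ is carried by a polar set, and $Q_n(N_u=0)\to1$ for every $u$.*

*(ii) For every $\nu$, including the stationary law,*

$$\big\|\mathcal L(X_0,\epsilon^*)-\nu\otimes Q_n\big\|\to1.$$

**Remark 4.3.** Lemma 2.1 gives $P_n^\nu\le nQ_n$. For $N(0,\sigma_\epsilon^2)$ innovations and any $M>0$, the threshold

$$\sigma_\epsilon\sqrt{2(2+M)\log n/n}$$

therefore removes the noise at all scales with probability at least $1-n^{-M}$. In this case the order of the threshold in [4] can be lowered to that of regression. Corollary 4.2 shows that the improvement cannot extend to all events: from a fixed start, the factor $n$ cannot be replaced by a constant, even up to an additive error $o(1)$.

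The corollary concerns the complete transform. It makes no claim about the coarse coefficients alone.

### 4.2 Sharpness for a constant autoregression function

Let $F$ be the distribution function of the innovations. Recall that $P_n^\nu$ is *contiguous* to $Q_n$ if $Q_n(A_n)\to0$ implies $P_n^\nu(A_n)\to0$. A translation reduces any constant $m$ to zero.

**Theorem 4.4.** *Assume (A2) and $m\equiv0$.*

*(i) With an absolute constant $c$,*

$$\int\Big(\frac{dP_n^\nu}{dQ_n}\Big)^2dQ_n\le c\iint\log\frac{e}{|F(u)-F(u')|}\,\nu(du)\nu(du').$$

*(ii) $P_n^\nu$ is contiguous to $Q_n$ if and only if $\nu$ vanishes on all polar sets. Moreover, $\|P_n^\nu-Q_n\|\to1$ if and only if $\nu$ is carried by a polar set.*

*(iii) Uniformly in $u$,*

$$\|P_n^u-Q_n\|=1-\frac{1+o(1)}{\log n}.$$

*(iv) For every $\nu$, $\liminf\|P_n^\nu-Q_n\|\ge1/2-1/e$.*

**Remark 4.5.** By (ii), the class of initial laws in Corollary 4.2(i) that force singularity cannot be enlarged under (A1)–(A2). We do not prove the converse, or the rate in (iii), for nonconstant $m$.

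## 5 Examples

**Gaussian models.** Corollary 4.2 applies to every stable Gaussian AR(1) model. It also applies to the piecewise linear trend with slopes $0.25$ and $0.85$ considered in [4], taken with i.i.d. Gaussian innovations.

**Independent observations.** Suppose $X_0,\dots,X_n$ are i.i.d. standard normal. Theorem 4.4(i) gives $P_n^\nu(A)\le c\sqrt{Q_n(A)}$ for every event $A$. Thus every property that white noise has with probability tending to one also holds for $\rho$ with probability tending to one. Conditionally on the single observation $X_0$, however, $\rho$ is asymptotically singular to white noise.

**The Burrows–Wheeler transform.** Let $m\equiv0$ and let $u$ lie below all entries of $w$. The word of a path is then the Burrows–Wheeler transform of the reversed path, with the end marker deleted. Hence $N_u(w)$ is the number of "nice positions" of [8]. The proof of Theorem 4.4(iii) shows that exactly

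$$(n-1)!\,(g_0+\dots+g_{n-1})\sim n!/\log n$$

arrangements of $n$ distinct letters have a nice position, with $g_j$ given by (6.9). For $n=3$ the formula gives five, the exception being $bac$.

## 6 Proofs of the main theorems

### 6.1 The capacity bound

#### 6.1.1 Preliminaries

A *random orbit* of length $k$ is the orbit of $k$ independent innovations. Fix an integer $d\ge1$, and put $K=2^d$ and $\delta=1/K$. Choose a closed unit interval $I_0\supset U$. Let $\mathcal B$ consist of $I_0\times I$ and its closed dyadic subsquares of side at least $\delta$.

Choose $R$ so that $[-R,R]$ contains $I_0\cup I$, and contains a random orbit of any given length $k\le K$ with probability at least $1-1/K$. For $B\in\mathcal B$, put

$$W_B=[-R,R]\setminus[b^--\delta,b^++\delta].$$

A *$B$-loop* is a $B$-cycle of length at most $K$ whose orbit lies in $W_B$. A *loop* is a $B$-loop for some $B\in\mathcal B$. Its *type* $\tau=(k,\mathcal S)$ records its length and the set $\mathcal S$ of all such squares. We write $B\in\tau$ for $B\in\mathcal S$. There are finitely many types. Let $Y_\tau(w)$ count the loops of type $\tau$.

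The central lemma, proved in Section 6.1.3, is the following.

**Lemma 6.1.** *Every sequence of sample sizes tending to infinity has a subsequence along which $(Y_\tau)_\tau$ converges in law under $Q_n$. Conditionally on some random vector $\Lambda$, the coordinates of the limit are independent Poisson variables with means $\Lambda_\tau$. Almost surely, for every $B\in\mathcal B$ of side $h$,*

$$\exp\Big(-\sum_{\tau\ni B}\Lambda_\tau\Big)\le c_0h, \tag{6.1}$$

*where $c_0\ge1$ depends only on $a$ and $p_*$.*

We also use Harris' inequality [10]: two decreasing events of finitely many independent real random variables are positively correlated.

#### 6.1.2 Proof of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Let $q$ be the upper limit in the theorem, and suppose $q>0$. Call a square of side $\delta$ *open* if its first side meets $U$ and there is no $B$-loop for any $B\in\mathcal B$ containing it. By Lemma 3.3, each word in $\mathcal A_n(U,I)$ has an open square. Openness depends only on the counts $Y_\tau$. We pass to the limit of Lemma 6.1 along a sequence attaining $q$, and condition on $\Lambda$.

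Let $O_B$ be the event that $B$ contains an open square, and let $V_B$ be the event that there is no $B$-loop. We have $O_B\subset V_B$, so (6.1) gives

$$\phi_B:=\frac{P(O_B)}{c_0h}\le1.$$

Let $B',B''$ be two children of $B$ with the same first side. Conditioning on $V_B$ sets some counts to zero and leaves the others independent. The events $O_{B'}$ and $O_{B''}$ are decreasing and contained in $V_B$. By Harris' inequality,

$$P(O_{B'}\cap O_{B''})\ge\frac{P(O_{B'})P(O_{B''})}{c_0h}.$$

Consequently,

$$\frac{P(O_{B'}\cup O_{B''})}{c_0h}\le\frac{\phi_{B'}+\phi_{B''}}2-\frac{\phi_{B'}\phi_{B''}}4.$$

The right side is increasing in each argument on $[0,1]^2$.

For a dyadic interval $D\subset I_0$, let $\phi(D)$ be the maximum of $\phi_B$ over the squares with first side $D$. Let $D_0,D_1$ be the halves of $D$, and put $S=\phi(D_0)+\phi(D_1)$. Adding the bounds for the two pairs of children gives

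$$\phi(D)\le\sum_{i=0}^1\Big(\phi(D_i)-\frac{\phi(D_i)^2}4\Big)\le S-\frac{S^2}8\le\frac S{1+S/8}.$$

Define deterministic numbers by $\Gamma(D)=1\{D\cap U\ne\emptyset\}$ when $|D|=\delta$, and by

$$\Gamma(D)=\frac{\Gamma(D_0)+\Gamma(D_1)}{1+\Gamma(D_0)+\Gamma(D_1)}$$

otherwise. Induction yields $\phi(D)\le8\Gamma(D)$. Averaging over $\Lambda$, we obtain

$$q\le8c_0\Gamma(I_0). \tag{6.2}$$

Now give $I_0$ mass one, and split the mass $\omega(D)$ of each interval between its halves in the ratio $\Gamma(D_0):\Gamma(D_1)$. For $\Gamma(D)>0$, induction from the finest level gives

$$\sum_{D'\subseteq D}\omega(D')^2=\frac{\omega(D)^2}{\Gamma(D)}.$$

Place the mass of each finest interval at a point of $U$ in that interval, and call the resulting measure $\mu_d$. Two points at distance less than $2^{-j}$ come from equal or adjacent intervals of length $2^{-j}$. Hence, by (6.2),

$$\sum_{j=0}^d(\mu_d\otimes\mu_d)\{|x-y|<2^{-j}\}\le3\sum_D\omega(D)^2\le\frac{24c_0}q.$$

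Let $\mu$ be a weak limit point of $\mu_d$ as $d\to\infty$. The sets in this sum are open, so the same bound holds for $\mu$ with the sum over all $j\ge0$. For $0\le r\le1$ we have $\log(e/r)\le1+\#\{j\ge0:r<2^{-j}\}$. Therefore

$$\frac1{\operatorname{cap}(U)}\le1+\frac{24c_0}q\le\frac{25c_0}q.\qquad∎$$

*Proof of Corollary 4.2.* By (A1)–(A2), the sequence $X_n$ is tight. Given $\varepsilon>0$, choose a compact subset of $Z$ with mass at least $\nu(Z)-\varepsilon$. Choose also a bounded interval that contains each $X_n$ with probability at least $1-\varepsilon$.

Cutting both sets into pieces gives a finite union of sets $\mathcal A_n(U,I)$ with $\operatorname{cap}(U)=0$. This union has $P_n^\nu$-probability at least $\nu(Z)-2\varepsilon$, and its $Q_n$-probability tends to zero. A diagonal choice of $\varepsilon$, together with (2.1), proves (i).

The distance in (ii) equals $\int\|P_n^u-Q_n\|\,\nu(du)$, so (ii) follows by dominated convergence. ∎

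#### 6.1.3 Proof of the auxiliary lemmas

Throughout this section, $n$ is large and at most $s$ entries are inserted into or deleted from a word, where $s\ge1$ is fixed. Put

$$\eta=\frac{(\log n)^4}n,\qquad\Delta=\frac{s\eta}{1-a}.$$

Implied constants may depend on $s,d,R,m,p$. The symbol $L_n$ denotes a fixed power of $\log n$, which may change from line to line.

The map from an orbit to its innovations is a bi-Lipschitz bijection with Jacobian $|1-\prod_jm'(y_j)|\le2$. A random orbit thus has density at most $2\prod_jp(y_{j+1}-m(y_j))$. Choose $r\ge1$ of its coordinates, bound by $p_*$ the factors leading into them, and integrate out the others. This shows that

$$\text{any $r$ coordinates of a random orbit have joint density at most }2p_*^r. \tag{6.3}$$

Call a word $w$ *regular* if every interval of length $\eta$ in $[-R-2,R+2]$ contains at least one and at most $(\log n)^5$ coordinates of $x^\circ(w)$.

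**Lemma 6.2.** *(i) Let $\pi$ be a uniform permutation, let $\xi\sim Q_n$ be independent of it, and solve $y_{\pi(i)}=m(y_i)+\xi_i$. Let $w$ list the $\xi_i$ in increasing order of $y_i$. Then $w\sim Q_n$ and $x^\circ(w)=\operatorname{sort}(y)$.*

*(ii) For every $M$, an i.i.d. word of length between $n-s$ and $n$ is regular with probability $1-O(n^{-M})$.*

*Proof.* (i) For a permutation $\sigma$, let $D_\sigma$ be the set of $w$ for which the solution of $x_{\sigma(i)}=m(x_i)+w_i$ is strictly increasing. Such a solution equals $x^\circ(w)$ and determines $\sigma$. Conversely, $x^\circ(w)$ solves one of these systems, and ties have probability zero by (6.3). The sets $D_\sigma$ therefore partition $\mathbb R^n$ up to a null set.

Given $\pi$, the probability that $y$ has ranking $\varrho$ and $w\in A$ is $Q_n(A\cap D_{\varrho\pi\varrho^{-1}})$. Averaging over $\pi$ and summing over $\varrho$ gives $Q_n(A)$.

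(ii) We use the representation in (i). It suffices to treat each interval of a grid of mesh $\eta/2$. By (6.3), such an interval contains at least $r$ points with probability at most $(2p_*n\eta)^r/r!$. Taking $r=\lfloor(\log n)^5/4\rfloor$ proves the upper bound.

A uniform permutation of $n$ elements satisfies $E2^{\#\text{cycles}}=n+1$. Hence, with probability $1-O(n^{-M})$, there is a cycle of length $l\ge n/(2\log^2n)$. Condition on $\pi$, and let $\xi_1,\dots,\xi_l$ be the innovations on this cycle. Run the chain $x_1=0$, $x_{j+1}=m(x_j)+\xi_j$.

By (A2), $\sum|\xi_j|=O(l)$ with probability $1-O(n^{-M})$. On this event, (A1) gives $\sum|x_j|+\sum|y_j|=O(l)$. It follows that $|x_j-y_j|\le a^{j-1}|y_1|<\eta/8$ for $j\ge l/2$. It also follows that $x_j$ lies in a fixed compact set for at least $l/4$ indices $j\in[l/2,l)$.

At each visit to that compact set, the next point falls in the middle half of a given grid interval with conditional probability at least $c\eta$. The probability of $l/4$ failures is at most $(1-c\eta)^{l/4}\le\exp(-c'\log^2n)$. ∎

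**Lemma 6.3.** *Let $v$ be regular. Let $H$ be an integer-valued step function that vanishes outside $[-R-1,R+1]$ and satisfies $|H|\le s$. Then the fixed point of $x\mapsto\Psi(G_{m(x)+v}+H)$ is within $\Delta$ of $x^\circ(v)$ in supremum norm. The same holds for both endpoint lists of $J^B(v)$, for every $B\in\mathcal B$.*

*Proof.* Write $G^\circ=G_{x^\circ(v)}$. If $\|x-x^\circ(v)\|_\infty\le\Delta$, then

$$G^\circ(t-a\Delta)\le G_{m(x)+v}(t)\le G^\circ(t+a\Delta).$$

By regularity, a further shift by $s\eta$ absorbs $H$. Since $a\Delta+s\eta=\Delta$,

$$G^\circ(t-\Delta)\le G_{m(x)+v}(t)+H(t)\le G^\circ(t+\Delta).$$

Thus the closed ball of radius $\Delta$ about $x^\circ(v)$ is invariant under all these maps, including every $\Phi_{u,b}$ with $(u,b)\in B$. Iteration from $x^\circ(v)$ proves both assertions. ∎

We record one consequence. For a regular word, the lists $z^\pm$ associated with $J^B$ are within $\Delta$ of a rearrangement of $x^\circ$. Therefore

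$$\text{both lists }z^\pm\text{ have entries on each side of }b^-\text{ and of }b^+\text{, at distance }O(\eta). \tag{6.4}$$

**Lemma 6.4.** *Let $C=(i_1,\dots,i_k)$, $k\le K$, be a cyclic sequence of indices whose orbit $y$ lies in $W_B$. Let $v$ be obtained from $w$ by deleting these entries, and suppose that $v$ and $w$ are regular. Then $C$ is a $B$-loop if and only if inserting the singletons $\{y_j\}$ into $J^B(v)$, at the places $i_j$, leaves both endpoint lists nondecreasing.*

*Proof.* Let $J$ be a vector of intervals indexed by the entries of $v$, and let $\hat J$ be its extension by these singletons. The lists $z^\pm$ for $(\hat J,w)$ are those for $(J,v)$ with the points of $y$ added.

Suppose that $J=J^B(v)$ or that $\hat J=J^B(w)$. By (6.4) and the definition of $W_B$, no point of $y$ takes part in the merger (M). Hence each endpoint list of $T_B(\hat J)$, computed for $w$, is the sorted union of $y$ and the corresponding list of $T_B(J)$, computed for $v$.

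If $J=J^B(v)$ and the lists of $\hat J$ are nondecreasing, this shows that $\hat J$ is a fixed point. So $C$ is a $B$-loop.

Conversely, if $C$ is a $B$-loop, then $J^B(w)$ has the form $\hat J$, and its lists are nondecreasing. Removing $y$ from them gives $T_B(J)=J$, that is, $J=J^B(v)$. ∎

Suppose now that new entries, each with an attached point $y_i$, are to be inserted into a word $v$. A *placement* specifies their positions in the longer word. We call it *near* if inserting the points $y_i$ into $x^\circ(v)$ at these positions gives a vector within $\Delta$, in supremum norm, of a nondecreasing vector. The restriction of a near placement to some of the new entries is again near.

**Lemma 6.5.** *Let $v$ be regular, and consider at most $s$ new entries.*

*(i) If their attached points lie in $[-R,R]$, there are at most $L_n$ near placements.*

*(ii) Suppose that the longer word $w$ is regular and that the new indices form a union of loops of $w$. Attach to each new entry its orbit point in one of these loops. Then the placement is near.*

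*(iii) Suppose that the new entries are divided into disjoint cyclic sequences, with their orbits attached, and that the placement is near. Let $w$ be the longer word, and let $\hat J$ be $J^B(v)$ with the singletons inserted. Then $\operatorname{dist}(J^B(w),\hat J)\le c_1\eta$ for a constant $c_1$.*

*Proof.* (i) A point $y_i$ can be placed between entries $j$ and $j+1$ of $v$ only if $x_j^\circ(v)\le y_i+2\Delta$ and $x_{j+1}^\circ(v)\ge y_i-2\Delta$. Regularity leaves $O(\log^5n)$ choices of $j$. There are at most $s!$ ways to order the new entries within these slots.

(ii) Put $x=x^\circ(w)$. By Lemma 6.3, $|x_i-y_i|\le\Delta$ at each new index. The vector $\tilde x$ of the remaining coordinates satisfies

$$G_{\tilde x}=G_{m(\tilde x)+v}+H,\qquad H=\sum_{i\text{ new}}\big(G_{m(x_i)+w_i}-G_{x_i}\big).$$

All points occurring in $H$ are within $\Delta$ of $[-R,R]$. Lemma 6.3 therefore gives $\|\tilde x-x^\circ(v)\|_\infty\le\Delta$. So $x$ is the required nondecreasing vector.

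(iii) Let $x=\Psi(G)$ be an endpoint list of $J^B(v)$, with $G$ as in (3.2), and let $\hat x$ be the corresponding list of $\hat J$. By (M) and (6.4), $\int|G-G_x|=O(\eta)$. The corresponding list of $T_B(\hat J)$ is $\Psi(G+G_y)$. By (3.1), it is within $O(\eta)$ of $\operatorname{sort}(\hat x)$ in $\ell_1$.

By Lemma 6.3 and nearness, $\hat x_i\le\hat x_j+4\Delta$ whenever $i<j$. Replace each new coordinate $\hat x_i$ by the smaller of $\max_{j\le i}\hat x_j$ and the next old coordinate, if there is one. This makes the vector nondecreasing and moves at most $s$ coordinates, each by at most $4\Delta$. Since sorting is nonexpansive in $\ell_1$, we get $\|\operatorname{sort}(\hat x)-\hat x\|_1\le8s\Delta$.

Thus $\operatorname{dist}(T_B(\hat J),\hat J)=O(\eta)$, and the contraction property finishes the proof. ∎

*Proof of Lemma 6.1.* We proceed in four steps.

**Step 1: the intensities.** Call an orbit $y$ *$B$-free* for $v$ if it lies in $W_B\setminus\bigcup_iJ_i^B(v)$. Its *slot vector* $f_B(y)$ then records, for each $y_j$, the number of intervals of $J^B(v)$ to the left of $y_j$.

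Group the squares $B$ for which $y$ is free according to the value of $f_B(y)$. For $\tau=(k,\mathcal S)$, let $\chi_\tau(v,y)$ be the indicator that $\mathcal S$ is one of these groups. Define

$$\lambda_\tau(v)=\frac1kE\chi_\tau(v,y)\in[0,1],$$

where the expectation is over a random orbit of length $k$.

Put $c_2=2p_*\big(2/(1-a)+3\big)$. By (3.3), (6.3) and the choice of $R$, a random orbit of length $k\le K$ is $B$-free with probability at least $1-c_2kh-1/K$. Hence, for every $v$,

$$\sum_{\tau\ni B}\lambda_\tau(v)\ge\sum_{k\le1/h}\frac{1-c_2kh-1/K}k\ge\log\frac1h-c_2-1. \tag{6.5}$$

Fix types $\tau_1,\dots,\tau_r$, with repetitions allowed, whose lengths $k_1,\dots,k_r$ sum to $s$. Steps 2 and 3 show that the expected number of $r$-tuples of distinct loops with these types is

$$E\prod_{l=1}^r\lambda_{\tau_l}(v)+o(1),\qquad v\sim Q_{n-s}. \tag{6.6}$$

All words in these two steps may be assumed regular. Indeed, only polynomially many insertions and deletions are considered, each fixed one produces an i.i.d. word, and all counts are at most $n^s$. By Lemma 6.2(ii), irregular words contribute $o(1)$.

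**Step 2: overlapping loops.** Consider tuples in which two distinct loops $C,C'$ share an index. There are finitely many patterns of overlap. Fix one, and condition on the entries in the union of the $r$ loops and on the remaining word. By Lemma 6.5(i)–(ii), at most $L_n$ placements can contribute.

By Lemma 6.3, a contribution also requires the orbit points of $C$ and $C'$ to differ by at most $2\Delta$ at each common index. We show that this has probability $O(\eta)$.

Suppose first that the two index sets differ. After exchanging their names if necessary, some $j\in C'\setminus C$ has its $C'$-successor $i$ in $C$. Condition on all entries except $w_j$, which fixes the orbit of $C$. The orbit point $y'$ of $C'$ at $i$ satisfies $w_j=y'-\varphi(y')$ for a fixed $a$-Lipschitz function $\varphi$. Thus $w_j$ must lie in an interval of length $O(\eta)$.

Suppose next that the index sets agree. Then some index has different successors in $C$ and $C'$. This forces two coordinates of the orbit of $C$ to be within $4\Delta$ of each other. Since they lie in $[-R,R]$, (6.3) again gives probability $O(\eta)$.

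Overlapping tuples therefore contribute $O(\eta L_n)=o(1)$.

**Step 3: disjoint loops.** Let $v\sim Q_{n-s}$ and let $y^{(1)},\dots,y^{(r)}$ be random orbits of lengths $k_1,\dots,k_r$, all independent. Let $\mathcal M$ count the placements of their innovations into $v$ that produce loops of the prescribed types. Since a loop of length $k$ has $k$ rotations, the expected number of disjoint tuples is $E\mathcal M/(k_1\cdots k_r)$.

We may suppose that all orbits lie in $[-R,R]$. Otherwise both $\mathcal M$ and $\prod_l\chi_{\tau_l}(v,y^{(l)})$ vanish. By Lemma 6.5, only near placements count, and $\mathcal M\le L_n$. We discard two events.

(a) Two of the $s$ orbit points are within $2\Delta+c_1\eta$ of each other.

(b) For some $l$, some $B$, and some word $v'$ obtained by a near placement of the other $r-1$ sequences into $v$, a point of $y^{(l)}$ lies in the closed interval between an endpoint in $J^B(v)$ and the corresponding endpoint in $J^B(v')$.

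By (6.3), event (a) has probability $O(\eta)$. In (b), the forbidden set for $y^{(l)}$ is determined by $v$ and the other orbits. By Lemma 6.5(i) and (iii), its Lebesgue measure is $O(\eta L_n)$. The two events thus contribute $O(\eta L_n)=o(1)$ to $E\mathcal M$.

Outside these events, take a near placement and apply Lemma 6.4 to its $l$th sequence, the shorter word being $v'$. Since (a) fails, all inserted points appear in increasing order. By Lemma 6.5(iii), the intervals of $J^B(v')$ belonging to the other sequences also lie on the correct sides of the points of $y^{(l)}$. Since (b) fails, the remaining intervals compare with these points exactly as those of $J^B(v)$ do.

Hence the $l$th sequence is a $B$-loop if and only if $y^{(l)}$ is $B$-free for $v$ and occupies the slots $f_B(y^{(l)})$ of $v$.

Conversely, choose one such slot vector for each orbit. Put points that share a slot in increasing order. The resulting placement is near by Lemma 6.3, and it is the only near placement with these slots because (a) fails. Thus

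$$\mathcal M=\prod_l\chi_{\tau_l}(v,y^{(l)}),$$

which proves (6.6).

**Step 4: changing the sample size.** Let $g$ be continuous with $|g|\le1$, and put $\theta_n=E_{Q_n}g(\lambda(w))$. We claim that $\theta_n-\theta_{n-1}\to0$.

Use Lemma 6.2(i), and let $C_l$ be the number of $l$-cycles of $\pi$. Its mean is $1/l$. Under the law biased by $C_l$, the word $w$ arises from $v\sim Q_{n-l}$ by inserting the innovations of an independent random orbit $y$, in the order of $\operatorname{sort}(x^\circ(v),y)$. This placement is near.

Apply Lemma 6.5(iii), with $s=l$ and $v$ regular. If a test orbit $y'$ avoids a certain set of measure $O(\eta)$, it is free for the same squares in $v$ and in $w$. Its slot vectors all change by $(\#\{i:y_i<y'_j\})_j$, which does not depend on the square. Hence $\lambda(w)-\lambda(v)=O(\eta)$, and for fixed $l$,

$$E\big[C_l\,g(\lambda(w))\big]=\frac{\theta_{n-l}}l+o(1).$$

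For $n\ge2L$, the variable $\sum_{l\le L}C_l$ has mean and variance $\ell_L=\sum_{l\le L}1/l$. By the Cauchy–Schwarz inequality,

$$\Big|\theta_n-\frac1{\ell_L}\sum_{l\le L}\frac{\theta_{n-l}}l\Big|\le\ell_L^{-1/2}+o(1).$$

Comparing this with the same relation for $n-1$, and summing by parts, gives

$$\limsup_n|\theta_n-\theta_{n-1}|\le2\ell_L^{-1/2}+2\ell_L^{-1}.$$

Letting $L\to\infty$ proves the claim.

Finally, choose a subsequence along which $\lambda(w)$ converges in law to some $\Lambda$. By the claim, it has the same limit under $Q_{n-s}$ for each fixed $s$. By (6.6), all joint factorial moments of $(Y_\tau)$ converge to those of the mixed Poisson vector with parameter $\Lambda$. Since $\Lambda$ is bounded, these moments determine the law. Inequality (6.5) passes to the limit and gives (6.1) with $c_0=e^{c_2+1}$. ∎

### 6.2 The constant autoregression function

#### 6.2.1 Preliminaries

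We use Boccara's formula [2], as stated in [16, Section 2]. If a permutation of $n$ elements has cycle lengths $l_1,l_2,\dots$, then its product with a uniform $n$-cycle is an $n$-cycle with probability

$$\int_0^1\prod_i\big(x^{l_i}-(x-1)^{l_i}\big)\,dx. \tag{6.7}$$

For $l\ge2$ and $0\le x\le1$,

$$|x^l-(x-1)^l|\le\big(x^2+(1-x)^2\big)^{l/2}\le e^{-lx(1-x)}.$$

So (6.7) is at most $4/r$ if the permutation moves $r\ge1$ elements.

Let $m\equiv0$ and $w\sim Q_n$. The rank permutation $\sigma$ of $w$ is uniform and independent of the order statistics. We condition on the latter.

Any path from $u$ with word $w$ visits exactly the values $u,w_1,\dots,w_n$. Label them $0,\dots,n$ in increasing order, and let $\alpha$ be the label of $u$. For $\beta\ne\alpha$, let $A_{\alpha\beta}$ be the event that there is such a path ending at label $\beta$. The terminal value determines the design and hence the path. Thus $N_u=\sum_{\beta\ne\alpha}1_{A_{\alpha\beta}}$.

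Let $\kappa_{\alpha\beta}(j)$ be the rank within the design of the $j$th smallest entry of $w$, with the terminal entry assigned the rank of $u$. Then $\kappa_{\alpha\beta}$ is a permutation, and

$$A_{\alpha\beta}=\{\kappa_{\alpha\beta}\sigma\text{ is an $n$-cycle}\}.$$

This event has probability $1/n$. For all $j$ except the terminal one,

$$\kappa_{\alpha\beta}(j)=j-1\{j\le\alpha\}+1\{j\le\beta\}.$$

For a second pair $(\alpha',\beta')$, put

$$D_1=|\alpha-\alpha'|+|\beta-\beta'|,\qquad D_2=|\alpha-\beta|+|\alpha'-\beta'|.$$

The difference between the two displacement functions is

$$1\{j\le\beta\}+1\{j\le\alpha'\}-1\{j\le\alpha\}-1\{j\le\beta'\}.$$

It is bounded by two in absolute value. Its $\ell_1$ norm is the optimal matching distance between $\{\beta,\alpha'\}$ and $\{\alpha,\beta'\}$, namely $\min(D_1,D_2)$. The two permutations therefore differ in at least $\min(D_1,D_2)/2-2$ places. By the bound on (6.7),

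$$P(A_{\alpha\beta}\cap A_{\alpha'\beta'})\le\frac cn\Big(\frac1{1+D_1}+\frac1{1+D_2}\Big). \tag{6.8}$$

#### 6.2.2 Proof of Theorem 4.4

*Proof of (i).* Let $\alpha,\alpha'$ correspond to $u,u'$. Summing (6.8) over $\beta,\beta'$ gives

$$E(N_uN_{u'}\mid\alpha,\alpha')\le c\log\frac{e(n+1)}{1+|\alpha-\alpha'|}.$$

The variable $|\alpha-\alpha'|$ is binomial with parameters $n$ and $t=|F(u)-F(u')|$. Hence $E[(n+1)/(1+|\alpha-\alpha'|)]\le1/t$. Jensen's inequality yields $EN_uN_{u'}\le c\log(e/t)$. Since $dP_n^\nu/dQ_n=\int N_u\,\nu(du)$, assertion (i) follows.

*Proof of (ii).* By Corollary 4.2, a law carried by a polar set gives singularity, and a law charging a polar set cannot give contiguity.

For the converses, put $V(u)=\int\log^+(1/|u-u'|)\,\nu(du')$. The set on which the logarithmic potential of a finite, compactly supported measure is infinite is polar [14, Theorem 3.5.1]. Applying this to restrictions of $\nu$ shows that $Z=\{V=\infty\}$ is polar.

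The sets $S_M=\{u:|u|\le M,\ V(u)\le M\}$ increase to the complement of $Z$. If $\nu(S_M)>0$, let $\nu_M=\nu(\cdot\mid S_M)$. Since $p$ is bounded below on $[-M,M]$, the right side of (i) is finite for $\nu_M$. By the Cauchy–Schwarz inequality, $P_n^{\nu_M}$ is contiguous to $Q_n$. Letting $M\to\infty$, we conclude that

$$Q_n(A_n)\to0\quad\Longrightarrow\quad\limsup_nP_n^\nu(A_n)\le\nu(Z).$$

If $\nu$ charges no polar set, this is contiguity. If $\nu$ is not carried by a polar set, then $\nu(Z)<1$, which rules out singularity.

*Proof of (iii).* Fix $\alpha$, and abbreviate $A_{\alpha\beta}$ to $A_\beta$. Let $\gamma_\beta$ be the permutation of the labels that sends $\beta$ to $\alpha$, and the $i$th smallest remaining label to the label of $w_i$. Then $A_\beta$ occurs exactly when $\gamma_\beta$ is a single cycle. As in [8, Lemma 2],

$$\gamma_{\beta+1}=\gamma_\beta\circ(\beta\ \ \beta+1).$$

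Given $A_\beta$, the path visits the labels in uniform order, subject to starting at $\alpha$ and ending at $\beta$. By the last display, whether $A_{\beta'}$ occurs depends only on the order of the visits to the labels between $\beta$ and $\beta'$, inclusive. Thus, given $A_\beta$, the events on its left are independent of the events on its right.

If $|\beta'-\beta|=l$ and this block of $l+1$ labels does not contain $\alpha$, its cyclic order is uniform. Formula (6.7), applied to the block, gives

$$r_l:=P(A_{\beta'}\mid A_\beta)=\begin{cases}2/(l+2),&l\text{ even},\\0,&l\text{ odd}.\end{cases}$$

Let $g_j$ be the probability, given $A_\beta$, that none of the next $j$ events in the direction away from $\alpha$ occurs. It depends only on $j$ and is nonincreasing. Decompose according to the farthest event that does occur, counting $A_\beta$ itself. The independence just established gives $\sum_{l=0}^jr_lg_{j-l}=1$. Hence

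$$\sum_{j\ge0}g_jz^j=\frac{z^2}{(1-z)\log\frac1{1-z^2}}. \tag{6.9}$$

By the Tauberian theorem for power series with monotone coefficients [6, Section XIII.5], $g_j\sim1/\log j$.

Let $A^-$ and $A^+$ be the unions of the $A_\beta$ over $\beta<\alpha$ and $\beta>\alpha$, respectively. Decomposing each according to its outermost event gives

$$P(A^-)+P(A^+)=\frac1n\Big(\sum_{j<\alpha}g_j+\sum_{j<n-\alpha}g_j\Big)=\frac{1+o(1)}{\log n},$$

uniformly in $\alpha$. Using the conditional independence at both outermost events, and then (6.8), we get

$$P(A^-\cap A^+)=\sum_{\beta<\alpha<\beta'}P(A_\beta\cap A_{\beta'})\,g_\beta\,g_{n-\beta'}\le\frac cn\sum_{\beta<\alpha<\beta'}\frac{g_\beta\,g_{n-\beta'}}{\beta'-\beta}.$$

The terms with $\min(\beta,n-\beta')<\sqrt n$ contribute $O(n^{-1/2}\log n)$. In the other terms, $g_\beta g_{n-\beta'}=O(\log^{-2}n)$, and at most $l$ pairs have $\beta'-\beta=l$. So they contribute $O(\log^{-2}n)$.

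It follows that $Q_n(N_u>0)=(1+o(1))/\log n$, uniformly in $u$. Now apply (2.1).

*Proof of (iv).* By the decomposition in Lemma 2.1, under the autoregression started at $u$ the terminal label $\beta$ is uniform on $\{0,\dots,n\}\setminus\{\alpha\}$, given $\alpha$. Given both labels, $\kappa_{\alpha\beta}\sigma$ is a uniform $n$-cycle.

The event $\sigma(j)=j$ therefore has conditional probability zero if $\kappa_{\alpha\beta}(j)=j$, and $1/(n-1)$ otherwise. The permutation $\kappa_{\alpha\beta}$ moves at most $|\alpha-\beta|+1$ elements, and $E|\alpha-\beta|\le(n+1)/2$. Hence, for every $\nu$,

$$P_n^\nu(\sigma\text{ has a fixed point})\le\frac{n+3}{2(n-1)}.$$

Under $Q_n$, the probability of this event tends to $1-1/e$. ∎
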